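\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Wide, Weakly Regularized Linear RNNs Learn\\ Long-Term Closed-Loop Stability from Finite Episodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recurrent neural network (RNN) that learns in closed loop is scored on finite episodes, yet its interaction with the environment should remain stable indefinitely. We ask when the first objective delivers the second. It need not: on the double integrator without a control penalty, every linear RNN of recurrent rank at most $k$ that minimizes the cost of a $T$-step episode is unstable, whenever $3\le k\le T-5$ and there are at least four neurons. We then prove that two arbitrarily weak penalties resolve the conflict in every controllable and observable linear environment. One is a cost on neural activity. The other is a sufficiently weaker decay of the weights, which pulls the recurrent matrix toward a fixed contractive random matrix. For long enough episodes and width polynomially large in the episode length, with high probability, gradient flow from almost every initialization converges to an agent that is exponentially stable in closed loop and nearly optimal over an infinite horizon. The environment may be unstable and partially observed, and neither a stabilizing initial policy nor a discount schedule is used. The learned change in connectivity is approximately low rank, and the hidden state linearly encodes the state of the optimal controller up to a small error.
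\end{abstract}

\section{Introduction}

An agent that sees only part of its environment must rely on memory to act well. Recurrent neural networks (RNNs) are the standard model of such agents, and training them in closed loop, where actions shape later observations, is a natural model of sensorimotor learning. This form of learning has a built-in mismatch. Experience comes in episodes of finite length, whereas stability concerns all later times. An untrained agent usually forms an unstable loop with its environment, and the episode cost gives no direct signal about what happens after the episode ends.

Ger and Barak~\cite{gb25} identified this mismatch as the organizing principle of closed-loop learning. On the double integrator, they found that training passes through a plateau on which short-term improvement competes with long-term stability. The plateau ends when the recurrent weights come to represent the hidden velocity and the eigenvalues of the coupled system enter the unit disk. Their account combines simulations, a rank-one reduction and a surrogate loss. It leaves open whether the plateau must end, whether stability must prevail, and whether an internal model must form, either in their task or in any other.

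Existing guarantees for policy gradient methods do not settle these questions. The theory of recurrent linear controllers studies the infinite-horizon cost on the set of policies that already stabilize the environment~\cite{tzl,zt26}. Methods that find a stabilizing policy typically anneal a discount factor and use a static gain or a fixed window of past data~\cite{pus,zcwy,fta}. An RNN with trainable recurrence poses a further difficulty: it can contain an unstable mode that is excited too weakly to affect the episode, but dominates afterward.

Here we answer these questions for wide linear RNNs trained with weak regularization. We first show that the difficulty is real, since exact minimization of the episode cost can force a low-rank network to contain such a mode. We then add a small activity cost and a smaller weight decay, and prove that gradient descent on long enough episodes finds a stable, nearly optimal agent in every controllable and observable linear environment. Two mechanisms are responsible. Unused random connectivity supplies a direction of negative curvature at every critical point whose cost is not nearly optimal, and weight decay removes the unstable modes that the episode cannot see. Approximately low-rank learning and an internal model follow as consequences.

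\section{Preliminaries}

We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the Frobenius norm and inner product, $\|\cdot\|_\op$ for the operator norm, and $\rho(\cdot)$ for the spectral radius. A \emph{second-order critical point} has zero gradient and positive semidefinite Hessian.

\paragraph{Environment}
The state $x_t\in\R^n$, action $u_t\in\R^m$ and observation $y_t\in\R^p$ obey
\begin{equation}\label{eq:env}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,\qquad \mathbb{E}\,x_0x_0^\top=I .
\end{equation}
Throughout, $(A,B)$ is controllable and $(C,A)$ is observable. Actuators and sensors are not redundant, meaning that $B$ has full column rank and $C$ has full row rank. The eigenvalues of $A$ are arbitrary. We set $d=m+p$.

\paragraph{RNN model}
The agent has $N$ neurons and weights $\theta=(W,M,Z)\in\R^{N\times N}\times\R^{N\times p}\times\R^{N\times m}$:
\begin{equation}\label{eq:rnn}
h_{t+1}=Wh_t+My_t,\qquad u_t=Z^\top h_t,\qquad h_0=0 .
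\end{equation}
The joint state $(x_t,h_t)$ evolves under
\[
P=\begin{bmatrix}A&BZ^\top\\ MC&W\end{bmatrix},
\]
and the agent is \emph{stabilizing} if $\rho(P)<1$. In~\cite{gb25} the network receives the observation at time $t+1$. For their double integrator $CB=0$, so this is our model with $C$ replaced by $CA$:
\begin{equation}\label{eq:di}
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\begin{bmatrix}1&1\end{bmatrix}.
\end{equation}

\paragraph{Closed-loop learning setup}
For a control penalty $\beta\ge0$, the task cost and the total activity of an episode are
\[
J_T=\sum_{t=0}^T\mathbb{E}\big(\|x_t\|^2+\beta\|u_t\|^2\big),\qquad
\cA=\sum_{t=0}^T\mathbb{E}\|h_t\|^2 .
\]
Our benchmark $J^\star$ is the infimum of $J_\infty$ over stabilizing RNNs of all sizes. It is the optimal linear-quadratic-Gaussian (LQG) cost for strictly causal controllers, with unit process noise and noiseless sensors.

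\paragraph{Training loss and connectivity}
As in~\cite{sch}, we write $W=W_0+\Delta$, where $W_0$ is fixed and has independent $\mathcal N(0,g^2/N)$ entries. We impose no rank constraint on $\Delta$. All of $\theta$ is trained, with exact gradients, on
\begin{equation}\label{eq:loss}
\cL=\cE+\gamma\big(\|\Delta\|^2+\|M\|^2+\|Z\|^2\big),\qquad \cE=J_T+\kappa\cA .
\end{equation}
Penalties on activity and weights are common in RNN models of motor control~\cite{sus}. The loss $\cL$ is a polynomial, finite for stable and unstable agents alike.

\section{Optimal episodes do not imply a stable closed loop}

One might expect that an agent which performs optimally on a long episode has to be stable. For the task of~\cite{gb25} the opposite can hold.

\begin{proposition}\label{prop:mirror}
Consider the double integrator \eqref{eq:di} with $\beta=0$. Let $N\ge4$ and $3\le k\le T-5$. Among RNNs with $\operatorname{rank}W\le k$, the cost $J_T$ attains its minimum, which equals its minimum over all linear RNNs. At every minimizer of rank at most $k$, the matrix $P$ has the eigenvalue $(3+\sqrt5)/2\approx2.618$.
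\end{proposition}

The proof is in Appendix~\ref{app:mirror}. Near the end of an episode, the best policy stops paying for a future that will not be scored. A time-invariant network of limited rank can do this only by keeping time, and its clock is a growing mode. The eigenvalue of this mode does not depend on $T$, so longer episodes do not remove it. The proposition starts at rank three and does not conflict with the rank-one analysis of~\cite{gb25}. It does show that a general explanation of stability needs more than minimization of the task cost.

\section{Analytic results on the outcome of closed-loop learning}

\subsection{Convergence to a stable and nearly optimal agent}

Our main result is that the penalties in \eqref{eq:loss} supply what is missing, however weak they are. Below, $c_1,c_2>0$ are constants that depend only on $g$.

\begin{theorem}\label{thm:main}
Fix an environment \eqref{eq:env}, $\beta\ge0$, $g\in(0,\frac12)$ and $\varepsilon\in(0,1]$. There is $\delta\in(0,1]$ such that, for every $\kappa\in(0,1]$ and $\gamma\in(0,\delta\kappa]$, there are $T_0,K<\infty$ and $r<1$ with the following property. If $T\ge T_0$ and $N\ge c_1dT^6$, then with probability at least $1-\exp(-c_2N/T^3)$ over $W_0$:
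\begin{enumerate}
\item[(i)] Every second-order critical point of $\cL$ satisfies
\[
\|P^t\|_\op\le Kr^t\quad\text{for all }t\ge0,\qquad\text{and}\qquad J_\infty\le J^\star+\varepsilon .
\]
\item[(ii)] Gradient flow on $\cL$ converges to such a point from Lebesgue-almost every initial $\theta$. For any bounded set of initial weights and any sufficiently small fixed step size, the same holds for gradient descent from almost every point of that set.
\end{enumerate}
\end{theorem}

The constants $K$ and $r$ depend on neither $T$ nor $N$. Stability holds for all $n+N$ modes of the loop, including those that no episode excites. The initialization may be drawn from any density. For instance, $M$ and $Z$ may be Gaussian, and $W$ may be $W_0$ plus an arbitrarily small Gaussian perturbation.

The theorem is not a statement about lazy training. Some environments cannot be stabilized by any controller that is itself stable~\cite{ybl}. In those environments learning must reach $\rho(W)\ge1$, although $\|W_0\|_\op\le g+\frac12$ on our event. The recurrent weights then change by an amount of order one in operator norm at every width.

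\subsection{Three ingredients: escape, stabilization, and representation}

\paragraph{Escape from plateaus}
The first ingredient holds for every episode length and makes no assumption about stability.

\begin{theorem}\label{thm:escape}
Fix an environment, $\beta\ge0$, $g\in(0,\frac12)$ and $\varepsilon>0$. There is $\delta\in(0,1]$ with the following property. If $T\ge1$, $N\ge c_1dT^6$, $0<\kappa\le1$ and $0<\gamma\le\delta\kappa$, then with probability at least $1-\exp(-c_2N/T^3)$ we have $\|W_0\|_\op\le g+\frac12$, and every second-order critical point of $\cL$ has $\cE\le J^\star+\varepsilon$.
\end{theorem}

At a critical point, $\Delta$ acts only on activity patterns that the network visits. Elsewhere the random connectivity is intact and contains delay lines. We perturb the weights so that these lines receive the observation and a copy of the action, and compute what a nearly optimal agent would do. A fraction of that action is added to the output, and its predicted sensory consequence is subtracted from the input to the existing circuit. This is the architecture of a forward model driven by efference copy~\cite{wgj}.

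The subtraction is the key step. Because of it, the activity of the existing circuit is simply scaled down, even if that circuit is exponentially sensitive to other perturbations. The resulting behavior is an exact convex combination of the current behavior and the nearly optimal one, which gives bounds that are uniform in $T$ (Appendix~\ref{app:escape}).

\paragraph{Removal of hidden instabilities}
By Proposition~\ref{prop:mirror}, a small episode cost is not enough. The second ingredient shows that a bounded cost does imply stability at critical points of $\cL$. It requires neither width nor randomness.

\begin{theorem}\label{thm:stab}
Fix an environment, $\beta\ge0$, $\kappa,\gamma\in(0,1]$, $a\in(0,1)$ and $\bar\cE<\infty$. There are $T_0,K<\infty$ and $r<1$ such that the following holds for all $T\ge T_0$, all $N$, and all $W_0$ with $\|W_0\|_\op\le a$. Every critical point of $\cL$ with $\cE\le\bar\cE$ satisfies
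\[
\|\Delta\|+\|M\|+\|Z\|\le K,\qquad \|P^t\|_\op\le Kr^t\quad(t\ge0).
\]
\end{theorem}

The proof starts from a balance between early and late performance. Let $\cD$ be the episode cost with the contribution of step $t$ multiplied by $t$. We show that every critical point satisfies
\begin{equation}\label{eq:balance}
\cD+2\gamma\ip{\Delta}{W}\le\cE^2 .
\end{equation}
From this we deduce that $\cD$ and $\Delta$ are bounded independently of $T$ and $N$. The outer part of the spectrum of $P$ can then be separated from the rest. If this part did not decay, contracting it would reduce the weight penalty at a fixed rate, while any increase in the episode cost would vanish as $T\to\infty$. This is incompatible with a zero gradient (Appendix~\ref{app:stab}).

\paragraph{A low-rank update and an internal model}
Two features seen in the simulations of~\cite{gb25} now follow for general environments. Let $(W_\star,M_\star,Z_\star)$ be a stabilizing RNN that attains $J^\star$, with $(Z_\star^\top,W_\star)$ observable. Let $h_t^\star$ be its state when it controls the environment from the same $x_0$. The standard example is the steady-state Kalman predictor with the optimal feedback gain. Then $h^\star_t$ is the Kalman estimate of $x_t$, after discarding any component that the controller's output never reveals.

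\begin{corollary}\label{cor:model}
After enlarging $K$, every point in Theorem~\ref{thm:main}(i) has the following properties.
\begin{enumerate}
\item[(i)] The singular values of $\Delta$ satisfy $s_{nj+1}(\Delta)\le Kr^{2j}$ for $j\ge0$.
\item[(ii)] There is a matrix $D$ with $\|D\|\le K$ such that
$\sum_{t\ge0}\mathbb{E}\|Dh_t-h_t^\star\|^2\le K_\star\varepsilon$.
Here $K_\star$ depends only on the environment and the optimal controller.
\end{enumerate}
\end{corollary}

The decoder $D$ is built from the maps $Z^\top W^j$, so it reads the part of the hidden state that drives the agent's actions.

\section{Discussion}

The competition between short- and long-term objectives described in~\cite{gb25} can end in either of two ways. Without regularization, the optimum may exploit the end of the episode and be unstable, however long the episode is. With the two weak penalties, long enough episodes and enough neurons, learning converges to a stable and nearly optimal agent.

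The closest result in control theory is that of Zheng and Tang~\cite{zt26}. Building on~\cite{tzl}, they prove that the infinite-horizon LQG cost in continuous time has no spurious local minima among full-order stabilizing controllers. They obtain negative curvature by appending decoupled states and using the convexity of the Youla parameterization~\cite{yjb}. Theorem~\ref{thm:escape} shares this idea, and the use of spare capacity to certify optimality goes back at least to low-rank factorization~\cite{bm}. In our setting the spare states must be found inside the trained network, the loop may be unstable, and the curvature must overcome the penalties uniformly in $T$. The problem solved by Theorem~\ref{thm:stab} does not arise when stability is assumed. Regularization also yields global convergence for linear filtering~\cite{usp}, where the learner does not act on the environment.

For full-state feedback, policy gradient converges from a stabilizing policy~\cite{fgkm}, and discount annealing supplies one~\cite{pus}. Annealing has been extended to static output feedback~\cite{zcwy}, where dynamic controllers are listed as an open direction, and has been used with policies that act on a fixed input--output history~\cite{fta}. Recurrent policies that succeed on short episodes but fail on long ones were reported in~\cite{ren}, which enforces stability through the architecture. In open-loop learning, related work studies convergence~\cite{hmr}, extrapolation to longer sequences~\cite{ck}, and reduced equations for learning dynamics~\cite{bor,gb26}. To our knowledge, Theorem~\ref{thm:main} is the first guarantee that gradient descent on a single finite-horizon loss takes an unconstrained recurrent controller from a non-stabilizing start to a stable, nearly optimal one.

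Our results have several limitations. The agent and environment are linear, gradients are exact, and $g<\frac12$. Weight decay acts on $W-W_0$, and our proof does not apply to decay of $W$ toward zero. The width requirement is conservative and does not cover the sizes simulated in~\cite{gb25}. The threshold $T_0$ comes from a compactness argument and is not explicit. Finally, we determine where learning ends, but we neither bound its duration nor prove that it passes through three stages in a fixed order.

To conclude, costs on activity and synaptic change are usually motivated by metabolism or by simplicity of the solution. In closed-loop learning they can also turn success on finite episodes into stability for all time.

\appendix
\section*{Appendix overview}
\begin{itemize}
\item \textbf{Section~\ref{app:mirror}} -- Unstable optima for the double integrator (Proposition~\ref{prop:mirror}).
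\item \textbf{Section~\ref{app:crit}} -- Equations satisfied at critical points.
\item \textbf{Section~\ref{app:escape}} -- The escape direction (Theorem~\ref{thm:escape}).
\item \textbf{Section~\ref{app:stab}} -- Stability of critical points (Theorem~\ref{thm:stab}).
\item \textbf{Section~\ref{app:main}} -- Convergence and representation (Theorem~\ref{thm:main} and Corollary~\ref{cor:model}).
\end{itemize}

\section{Unstable optima for the double integrator}\label{app:mirror}

\paragraph{The cost as a quadratic form}
We use generating functions in the delay variable $s$. Put $\mu(s)=Z^\top(I-sW)^{-1}M$, so that $u(s)=s\mu(s)y(s)$. The environment gives $(1-s)^2y(s)=(1-s)x_0^{(1)}+x_0^{(2)}+su(s)$. Therefore $y(s)=\big((1-s)x_0^{(1)}+x_0^{(2)}\big)f(s)$, where
\begin{equation}\label{eq:f}
f(s)=\sum_{t\ge0}f_ts^t=\frac1{(1-s)^2-s^2\mu(s)}=\frac{\det(I-sW)}{\det(I-sP)} .
\end{equation}
The last equality is the Schur determinant formula. Every RNN has $f_0=1$ and $f_1=2$. For $t\ge1$ we have $x_t^{(1)}=y_{t-1}$ and $x_t^{(2)}=y_t-y_{t-1}$. With $f_{-1}=0$, it follows that
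\[
J_T=2+\sum_{t=1}^T\Big[f_{t-1}^2+(f_t-f_{t-1})^2+(f_{t-1}-f_{t-2})^2+(f_t-2f_{t-1}+f_{t-2})^2\Big].
\]
This is a strictly convex quadratic in $f_2,\dots,f_T$. Treat these as free variables and let $\bar f$ be the minimizer.

\paragraph{The minimizer contains a growing mode}
The derivatives with respect to $f_j$, $2\le j\le T-2$, give
\[
\bar f_{j+2}-6\bar f_{j+1}+11\bar f_j-6\bar f_{j-1}+\bar f_{j-2}=0 .
\]
Hence $\bar f_0,\dots,\bar f_T$ are the first Taylor coefficients of $\pi(s)/\chi(s)$, where $\chi=(1-3s+s^2)^2$, $\deg\pi\le3$ and $\pi(0)=1$. The roots of $\chi$ are $\lambda^{\pm1}$, with $\lambda=(3+\sqrt5)/2$. The last two derivatives give
\[
2\bar f_T-3\bar f_{T-1}+\bar f_{T-2}=0,\qquad -3\bar f_T+9\bar f_{T-1}-6\bar f_{T-2}+\bar f_{T-3}=0 .
\]
Suppose $\pi/\chi$ had no pole at $1/\lambda$. Then $\bar f_{T-i}=(b_0+b_1i)\lambda^i$ for $0\le i\le T$. Using $\lambda^2=3\lambda-1$, the two conditions become
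\[
b_0+(3\lambda-2)b_1=0,\qquad -\lambda b_0+(3-3\lambda)b_1=0 .
\]
The determinant is $4\lambda\ne0$. Thus $b_0=b_1=0$, contradicting $\bar f_0=1$. So $1/\lambda$ is a pole of $\pi/\chi$.

\paragraph{Existence and instability of optimal networks}
Since $\pi/\chi=1+2s+O(s^2)$, the function $\big((1-s)^2\pi-\chi\big)/s^2$ is a polynomial $\sum_{i=0}^3z_is^i$. Consider the network with state $h_t=(v_{t-1},\dots,v_{t-4})$ defined by
\[
v_t=y_t-\sum_{i=1}^3\pi_iv_{t-i},\qquad u_t=\sum_{i=0}^3z_iv_{t-1-i}.
\]
It has four neurons, recurrent rank three, and $f=\pi/\chi$. Padding it with zeros shows that the free minimum is attained for every $N\ge4$.

Now take any minimizer with $\operatorname{rank}W\le k$. By strict convexity, its $f$ agrees with $\pi/\chi$ through order $T$. All minors of $I-sW$ have degree at most $k$, so \eqref{eq:f} gives $\deg\det(I-sP)\le k+2$. The polynomial $\chi\det(I-sW)-\pi\det(I-sP)$ therefore has degree at most $k+5\le T$. It is divisible by $s^{T+1}$, so it vanishes. Hence $f=\pi/\chi$, and the pole at $1/\lambda$ forces $\det(I-P/\lambda)=0$. This proves Proposition~\ref{prop:mirror}. \qed

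\section{Equations at critical points}\label{app:crit}

Let $X_t,U_t,Y_t,H_t$ be the matrices that map $x_0$ to $x_t,u_t,y_t,h_t$. Define
\[
S_t=\begin{bmatrix}X_t\\H_t\end{bmatrix}=P^t\begin{bmatrix}I\\0\end{bmatrix},\qquad
Q=\begin{bmatrix}I&0\\0&\kappa I+\beta ZZ^\top\end{bmatrix}.
\]
Then $\cE=\sum_{t=0}^T\ip{S_t}{QS_t}$. The backpropagated errors are
\begin{equation}\label{eq:costate}
\Lambda_t=\begin{bmatrix}\Lambda_t^x\\\Lambda_t^h\end{bmatrix}=\sum_{j=0}^{T-t}(P^\top)^jQS_{t+j}=QS_t+P^\top\Lambda_{t+1},\qquad \Lambda_{T+1}=0 .
\end{equation}
At a critical point of $\cL$,
\begin{gather}
\gamma\Delta=-\sum_{t=0}^{T-1}\Lambda^h_{t+1}H_t^\top,\qquad
\gamma M=-\sum_{t=0}^{T-1}\Lambda^h_{t+1}Y_t^\top,\label{eq:crit}\\
\gamma\|Z\|^2=\gamma\|M\|^2+\kappa\cA .\label{eq:scale}
\end{gather}
Equations \eqref{eq:crit} set the gradients in $W$ and $M$ to zero. Equation \eqref{eq:scale} follows by differentiating along $(M,Z)\mapsto(cM,Z/c)$, which fixes $J_T$ and multiplies $\cA$ by $c^2$. Finally, $H_1=MC$ and $C$ has full row rank, so
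\begin{equation}\label{eq:M}
\|M\|^2\le\cA/s_{\min}(C)^2 .
\end{equation}

\section{The escape direction}\label{app:escape}

\subsection{A nearly optimal reference that can be computed from any trajectory}

Call $(X_t,U_t)$ a \emph{trajectory} if $X_0=I$ and $X_{t+1}=AX_t+BU_t$. Its cost is $\sum_{t\ge0}(\|X_t\|^2+\beta\|U_t\|^2)$. Put $Y_t=CX_t$ and $\Omega_t=\left[\begin{smallmatrix}Y_t\\U_t\end{smallmatrix}\right]$. All signals are zero at negative times. The next lemma is a form of the Youla parameterization~\cite{yjb}.

\begin{lemma}\label{lem:ref}
(a) For every $\varepsilon>0$ there are a trajectory $(X^\circ,U^\circ)$ of cost $J^\circ\le J^\star+\varepsilon/2$ and matrices $G_j\in\R^{d\times d}$, only finitely many of them nonzero, such that every trajectory satisfies
\begin{equation}\label{eq:filter}
\sum_{j\ge0}G_j\Omega_{t-1-j}=\begin{bmatrix}Y_t^\circ-Y_t\\U_t^\circ\end{bmatrix}\qquad(t\ge0).
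\end{equation}
(b) The average of the trajectories of two stabilizing RNNs has cost at least $J^\star$.
\end{lemma}

\begin{proof}
By pole placement, choose $F$ and $L$ so that $A+BF$ and $A-LC$ are nilpotent. Along any trajectory, run the observer
\[
\hat X_{t+1}=A\hat X_t+BU_t+LE_t,\qquad E_t=Y_t-C\hat X_t,\qquad \hat X_0=0 .
\]
Then $X_t-\hat X_t=(A-LC)^t$, so $E_t=C(A-LC)^t$ is the same for all trajectories. Since $A-LC$ is nilpotent, $\hat X$ is a finite strictly causal filter of $\Omega$, and $E$ is a finite causal filter of $\Omega$.

Each absolutely summable sequence $(R_j)_{j\ge1}$ defines a trajectory through
\[
U_t=F\hat X_t+\sum_{j\ge1}R_jE_{t-j}.
\]
Since $A+BF$ is nilpotent, this trajectory is an affine function of $R$, continuous from $\ell^1$ to $\ell^2$. If $R$ has finite support, the policy is an RNN that stores the observer state and finitely many past innovations. Its closed loop is nilpotent, being block triangular in the observer error, the stored innovations and the observer state. By truncation, every summable $R$ therefore has cost at least $J^\star$.

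Conversely, under a stabilizing RNN the pair $(\hat X_t,H_t)$ starts at zero and evolves with matrix $P$ and input $(LE_t,ME_t)$. Its trajectory thus corresponds to an exponentially decaying $R$. Averaging two such sequences proves (b).

For (a), truncate the sequence $R$ of a nearly optimal stabilizing RNN to obtain $(X^\circ,U^\circ)$. Both $\hat X^\circ$ and $U^\circ$ are finite strictly causal filters of $E$, and hence of the signal $\Omega$ of any trajectory. So is $Y^\circ-Y=C(\hat X^\circ-\hat X)$.
\end{proof}

\subsection{Delay lines in random connectivity}

\begin{lemma}\label{lem:random}
Let $g\in(0,\frac12)$, $T\ge1$ and $n_0=d(T+2)^2$. Let $V_0$ consist of the first $n_0$ columns of $I_N$. If $N\ge c_1dT^6$, then with probability at least $1-\exp(-c_2N/T^3)$,
\begin{equation}\label{eq:event}
\|W_0\|_\op\le a:=g+\tfrac12,\qquad s_{\min}\Big(\big[\,(W_0/g)^jV_0\,\big]_{j=0}^{T}\Big)\ge\tfrac12 ,
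\end{equation}
where the brackets denote horizontal concatenation.
\end{lemma}

\begin{proof}
For a $k_1\times k_2$ standard Gaussian matrix with $k_1\ge k_2$, each of the bounds $s_{\max}\le\sqrt{k_1}+\sqrt{k_2}+v$ and $s_{\min}\ge\sqrt{k_1}-\sqrt{k_2}-v$ fails with probability at most $e^{-v^2/2}$~\cite{ds}. As $2g<a$, the first claim fails with probability exponentially small in $N$.

For $j<T$, project $W_0V_j/g$ onto the orthogonal complement of $V_0,\dots,V_j$, and let $V_{j+1}$ be the orthonormal polar factor of the result. The block $V_j$ is determined by $W_0V_0,\dots,W_0V_{j-1}$ and is orthogonal to the earlier blocks. Conditionally on these products, $W_0V_j/g$ therefore has independent $\mathcal N(0,1/N)$ entries. Apply the Gaussian bounds to its projections on the span of $V_0,\dots,V_j$ and on the complement. With $\eta=1/(10T^{3/2})$ and $c_1$ large, this gives
\[
\|W_0V_j/g-V_{j+1}\|_\op\le4\sqrt{Tn_0/N}+\eta/2\le\eta\qquad(0\le j<T),
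\]
except with probability $3T\exp(-N\eta^2/32)$.

On this event, $W_0/g$ has norm at most $1+\sqrt T\eta$ on the span of $V_0,\dots,V_{T-1}$. It also maps the span of $V_0,\dots,V_j$ into that of $V_0,\dots,V_{j+1}$. The errors $e_j=\|(W_0/g)^jV_0-V_j\|_\op$ thus satisfy $e_0=0$ and $e_{j+1}\le(1+\sqrt T\eta)e_j+\eta$, so $e_j\le2T\eta$. The matrix in \eqref{eq:event} is therefore within $2T^{3/2}\eta=\frac15$ of a matrix with orthonormal columns. Adjusting $c_1$ and $c_2$ gives the stated probability.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:escape}}

Assume \eqref{eq:event}, take the reference from Lemma~\ref{lem:ref}(a), and let $\theta$ be a second-order critical point. In this proof, $K$ denotes constants that depend only on the environment, $\beta$, $g$ and $\varepsilon$.

\paragraph{An unused circuit}
Let $\mathcal V$ be the span of the columns of $Z$ and of $W^jM$, $0\le j\le T$. Its dimension is at most $(T+1)d$, and it contains the columns of $H_0,\dots,H_T$. By \eqref{eq:crit}, $\Delta$ vanishes on $\mathcal V^\perp$.

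The conditions $W_0^j\xi\perp\mathcal V$, $0\le j\le T$, are at most $(T+1)^2d\le n_0-d$ linear constraints on $\xi$. Choose $d$ orthonormal solutions in the range of $V_0$, and collect them in $\Xi\in\R^{N\times d}$. By \eqref{eq:event}, the matrix $[(W_0/g)^j\Xi]_{j=0}^T$ has smallest singular value at least $\frac12$. Hence there is $\Theta\in\R^{N\times d}$, with columns in the range of this matrix, such that
\begin{equation}\label{eq:theta}
\Theta^\top W_0^j\Xi=G_j\quad(0\le j\le T),\qquad \|\Theta\|^2\le4\sum_jg^{-2j}\|G_j\|^2\le K .
\end{equation}
The columns of $\Xi$ and $\Theta$ lie in $\mathcal V^\perp$. Split $\Xi=[\Xi_y,\Xi_u]$ and $\Theta=[\Theta_y,\Theta_u]$ into $p$ and $m$ columns.

\paragraph{A curve that mixes the two behaviors}
For $b>0$, define a curve through $\theta$ by
\begin{gather*}
M(\tau)=(1-\tau^2)M+\tau b\,\Xi_y,\qquad Z(\tau)=Z+\frac\tau b\,\Theta_u,\\
W(\tau)=W+\tau b\,\Xi_uZ(\tau)^\top-\frac\tau b\,M\Theta_y^\top .
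\end{gather*}
We claim that for $t\le T$ its closed-loop response is
\begin{equation}\label{eq:mix}
\begin{gathered}
X_t(\tau)=(1-\tau^2)X_t+\tau^2X_t^\circ,\qquad U_t(\tau)=(1-\tau^2)U_t+\tau^2U_t^\circ,\\
H_t(\tau)=(1-\tau^2)H_t+\tau b\,q_t(\tau),\qquad q_t(\tau):=\sum_{j\ge0}W_0^j\,\Xi\,\Omega_{t-1-j}(\tau).
\end{gathered}
\end{equation}
The first line defines a trajectory. By \eqref{eq:filter} and \eqref{eq:theta},
\[
\Theta_y^\top q_t(\tau)=Y_t^\circ-Y_t(\tau),\qquad \Theta_u^\top q_t(\tau)=U_t^\circ .
\]
Moreover $Z^\top q_t(\tau)=0$, $\Delta q_t(\tau)=0$ and $\Theta^\top H_t=0$. It follows that $Z(\tau)^\top H_t(\tau)=U_t(\tau)$. For $t<T$ we then obtain
\begin{align*}
W(\tau)H_t(\tau)+M(\tau)Y_t(\tau)
&=(1-\tau^2)WH_t+M\big(Y_t(\tau)-\tau^2Y_t^\circ\big)+\tau b\big(W_0q_t(\tau)+\Xi\Omega_t(\tau)\big)\\
&=(1-\tau^2)(WH_t+MY_t)+\tau b\,q_{t+1}(\tau)=H_{t+1}(\tau).
\end{align*}
This proves \eqref{eq:mix}.

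\paragraph{The second variation}
Since $\theta$ is a second-order critical point, the coefficient of $\tau^2$ in $\cL(\theta(\tau))$ is nonnegative. We compute it term by term, using $q_t(\tau)=q_t(0)+O(\tau^2)$.
\begin{itemize}
\item $J_T$ is a convex quadratic in $\tau^2$, so its coefficient is at most $J^\circ-J_T$.
\item $\cA$ has coefficient $-2\cA+b^2\sum_{t\le T}\|q_t(0)\|^2$.
\item $\|M\|^2+\|Z\|^2$ has coefficient $-2\|M\|^2+b^2p+b^{-2}\|\Theta_u\|^2$.
\item $\|\Delta\|^2$ has coefficient $\|b\,\Xi_uZ^\top-b^{-1}M\Theta_y^\top\|^2+2\ip{\Delta}{\Xi_u\Theta_u^\top}$. This equals $b^2\|Z\|^2+b^{-2}\|M\Theta_y^\top\|^2$, because $\Xi^\top M=0$ and $\Delta\Theta=0$.
\end{itemize}
Let $\Phi=J_T+2\kappa\cA+2\gamma\|M\|^2$, and note that $\Phi\ge\cE\ge\|X_0\|^2\ge1$. We have shown
\[
\Phi\le J^\circ+b^2\Big[\kappa\sum_{t\le T}\|q_t(0)\|^2+\gamma p+\gamma\|Z\|^2\Big]+b^{-2}\Big[\gamma\|\Theta\|^2(1+\|M\|^2)\Big].
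\]
Since $BU_t=X_{t+1}-AX_t$ and $B$ has full column rank, Young's convolution inequality gives
\[
\sum_{t\le T}\|q_t(0)\|^2\le(1-a)^{-2}\sum_{t<T}\|\Omega_t\|^2\le KJ_T .
\]
With \eqref{eq:scale} and $\kappa,\gamma\le1$, the first bracket is at most $K\Phi$. By \eqref{eq:M} and \eqref{eq:theta}, the second is at most $K(\gamma/\kappa)\Phi$. Taking $b^2=\sqrt{\gamma/\kappa}$ yields
\[
\Phi\le J^\star+\varepsilon/2+2K\sqrt{\gamma/\kappa}\;\Phi .
\]
If $\gamma/\kappa\le\delta$ and $\delta$ is small enough, then $\cE\le\Phi\le J^\star+\varepsilon$. \qed

\section{Stability of critical points}\label{app:stab}

We prove Theorem~\ref{thm:stab}. Here $K$ denotes constants that depend only on the environment, $\beta,\kappa,\gamma,a$ and $\bar\cE$. By \eqref{eq:M} and \eqref{eq:scale}, $\|M\|,\|Z\|\le K$. Hence $\kappa I\preceq Q\preceq KI$.

\subsection{The balance between early and late cost}

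Set $\ell_t=\ip{S_t}{QS_t}^{1/2}$ for $t\le T$ and $\ell_t=0$ afterward. Thus $\cE=\sum\ell_t^2$ and $\cD=\sum t\,\ell_t^2$. Let $w_i=\sum_{j\ge0}\ell_j\ell_{i+j}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:w}
\sum_{i\ge1}w_i^2\le\cE\sum_{i\ge1}\sum_{j\ge i}\ell_j^2=\cE\cD .
\end{equation}
By \eqref{eq:costate}, $\Lambda_i^x=\sum_{j=0}^{T-i}S_j^\top QS_{i+j}$, so $\|\Lambda_i^x\|\le w_i$. Also $\ip{\Lambda_t}{S_t}=\sum_{j\ge t}\ell_j^2$. Sum this identity over $t\ge1$, substitute $H_{t+1}=WH_t+MY_t$, and use \eqref{eq:crit}. The result is
\[
\cD=\sum_{t=1}^T\ip{\Lambda^x_t}{X_t}-\gamma\ip{\Delta}{W}-\gamma\|M\|^2 .
\]
By \eqref{eq:w}, the sum on the right is at most $\cE\sqrt{\cD}\le(\cD+\cE^2)/2$. This proves \eqref{eq:balance}.

\subsection{The learned connectivity is bounded}

The term $\ip{\Delta}{W}=\|\Delta\|^2+\ip{\Delta}{W_0}$ could a priori be very negative, because the rank of $\Delta$ may grow with $T$. We exclude this by showing that $W$ cannot contract too many of the directions that carry large backpropagated errors.

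\begin{lemma}\label{lem:bounded}
For all $T\ge1$ and all $N$, every critical point with $\cE\le\bar\cE$ satisfies $\cD+\|\Delta\|^2\le K$.
\end{lemma}

\begin{proof}
By \eqref{eq:costate}, $\Lambda_t^h=W^\top\Lambda_{t+1}^h+\Upsilon_t$, where $\Upsilon_t=ZB^\top\Lambda^x_{t+1}+(\kappa I+\beta ZZ^\top)H_t$. By \eqref{eq:w}, $\sum_{t=1}^T\|\Upsilon_t\|^2\le K(1+\cD)$.

Fix $\nu>0$ such that $c:=(1+\nu)^{-1}-a^2>0$. For $\eta>0$, to be chosen below, set
\[
G=\eta\sum_{t=1}^T\Lambda_t^h(\Lambda_t^h)^\top,\qquad \Gamma=G(I+G)^{-1}.
\]
The constants $K$ in the following estimates do not depend on $\eta$. The recursion for $\Lambda^h_t$ gives $G\preceq(1+\nu)W^\top GW+G'$, with $G'\succeq0$ and $\tr G'\le K\eta(1+\cD)$. Monotonicity and concavity of $\log\det$, together with $\det(I+F^\top F)=\det(I+FF^\top)$, imply
\begin{align*}
\log\det(I+G)&\le\log\det\big(I+(1+\nu)G^{1/2}WW^\top G^{1/2}\big)+\tr G'\\
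&\le\log\det(I+G)+(1+\nu)\|\Gamma^{1/2}W\|^2-\tr\Gamma+\tr G' .
\end{align*}
The second line is the tangent bound at $I+G$. Thus $\|\Gamma^{1/2}W\|^2\ge(1+\nu)^{-1}\tr\Gamma-K\eta(1+\cD)$. Since $W_0=W-\Delta$ and $\|\Gamma^{1/2}W_0\|^2\le a^2\tr\Gamma$,
\begin{align*}
2\ip{\Gamma\Delta}{W}&=\|\Gamma^{1/2}\Delta\|^2+\|\Gamma^{1/2}W\|^2-\|\Gamma^{1/2}W_0\|^2\\
&\ge\|\Gamma^{1/2}\Delta\|^2+c\tr\Gamma-K\eta(1+\cD).
\end{align*}
For the complementary part, \eqref{eq:crit} and $I-\Gamma=(I+G)^{-1}$ give
\begin{align*}
\ip{(I-\Gamma)\Delta}{W}&=\|(I-\Gamma)^{1/2}\Delta\|^2-\frac1\gamma\sum_{t<T}\ip{(I+G)^{-1}\Lambda^h_{t+1}}{W_0H_t}\\
&\ge\|(I-\Gamma)^{1/2}\Delta\|^2-K\sqrt{\tr\Gamma/\eta}.
\end{align*}
Here we used $\sum_{t=1}^T\|(I+G)^{-1}\Lambda_t^h\|^2=\eta^{-1}\tr\big(G(I+G)^{-2}\big)\le\eta^{-1}\tr\Gamma$. Combine the two bounds and minimize over the value of $\tr\Gamma$ to get
\[
\ip{\Delta}{W}\ge\tfrac12\|\Delta\|^2-K/\eta-K\eta(1+\cD).
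\]
Insert this in \eqref{eq:balance} and choose $\eta$ so that $2\gamma K\eta=\frac12$.
\end{proof}

\subsection{Separating the outer spectrum}

Take any sequence of critical points with $\cE\le\bar\cE$ and $T\to\infty$. The width $N$ and the matrix $W_0$ may vary along it. We show that along some subsequence $\|P^t\|_\op\le Kr^t$ for all $t$, with fixed $K$ and $r<1$. This suffices. Indeed, if the theorem failed, then for each $i\ge2$ there would be a critical point with $T\ge i$ that violates $\|P^t\|_\op\le i(1-1/i)^t$ for some $t$, and these points would have no such subsequence. From here on, constants may depend on the subsequence, and all limits are taken along it.

By Lemma~\ref{lem:bounded}, $P-\operatorname{diag}(0,W_0)$ is bounded in Frobenius norm. Fix $a<a_1<a_2<1$. Only boundedly many singular values of this difference exceed $a_1-a$. Hence
\[
P=P_1+F_1F_2^\top,\qquad \|P_1\|_\op\le a_1,
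\]
where $F_1$ and $F_2$ have bounded norms and a fixed number of columns. The functions
\[
\varphi(\zeta)=\det\big(I-F_2^\top(\zeta I-P_1)^{-1}F_1\big)=\frac{\det(\zeta I-P)}{\det(\zeta I-P_1)}
\]
are holomorphic and uniformly bounded on $\{|\zeta|>a_2\}\cup\{\infty\}$, and $\varphi(\infty)=1$. By Montel's theorem we may assume that they converge locally uniformly to some $\varphi_\infty\not\equiv0$. Its zeros are isolated, so there is $r\in(a_2,1)$ such that none lies in $r\le|\zeta|<1$.

Eventually $|\varphi|$ is bounded below on $|\zeta|=r$. The Woodbury identity and Cramer's rule then bound $\|(\zeta I-P)^{-1}\|_\op$ uniformly on this circle. Let $\Pi$ be the real spectral projector of $P$ for the eigenvalues outside the circle. Contour integration gives
\begin{equation}\label{eq:split}
\|\Pi\|_\op\le K,\qquad\|P^t(I-\Pi)\|_\op\le Kr^t\quad(t\ge0).
\end{equation}
By Hurwitz's theorem, $k=\operatorname{rank}\Pi$ is eventually constant, and the $k$ outer eigenvalues converge to points of modulus at least one. If $k=0$, then \eqref{eq:split} is the desired bound. It remains to rule out $k\ge1$.

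\subsection{Contracting the outer modes lowers the loss}

\paragraph{The outer modes are barely excited}
Let $\Psi=[\Psi_x,\Psi_h]\in\R^{k\times(n+N)}$ have orthonormal rows that span the row space of $\Pi$. Then $\Pi=\Pi\Psi^\top\Psi$ and $\Psi P=P_o\Psi$, where $P_o$ is a bounded $k\times k$ matrix whose eigenvalues are the outer eigenvalues. Put $O_t=\Psi S_t=P_o^t\Psi_x$. By Lemma~\ref{lem:bounded},
\begin{equation}\label{eq:O}
\sum_{t\le T}(1+t)\|O_t\|^2\le(\cE+\cD)/\kappa\le K .
\end{equation}
Pass to a subsequence along which $P_o\to\bar P$ and $\Psi_x\to\bar\Psi$. By \eqref{eq:O} and Fatou's lemma, $\sum_t\|\bar P^t\bar\Psi\|^2<\infty$. All eigenvalues of $\bar P$ have modulus at least one, so $\bar\Psi=0$. Thus $O_t\to0$ for each fixed $t$, while \eqref{eq:O} controls the tails uniformly. We conclude that
\begin{equation}\label{eq:small}
\Psi_x\to0,\qquad\Psi_h\Psi_h^\top\to I,\qquad\sum_{t\le T}\|O_t\|^2\to0 .
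\end{equation}
Let $\Psi_h^+=\Psi_h^\top(\Psi_h\Psi_h^\top)^{-1}$. A dot will denote the derivative in the direction
\[
\dot W=\Psi_h^+P_o\Psi_h,\qquad\dot M=0,\qquad\dot Z=0,
\]
which expands the outer modes. We show that $\dot\cL>0$ eventually.

\paragraph{Effect on the weight penalty}
The identity $\Psi P=P_o\Psi$ contains $\Psi_hW=P_o\Psi_h-\Psi_xBZ^\top$. By \eqref{eq:small}, $\Psi_hW\Psi_h^\top=P_o+o(1)$. Since $\Delta$ is bounded,
\[
\ip{\Delta}{\dot W}=\ip{\Psi_h(W-W_0)\Psi_h^\top}{P_o}+o(1)\ge\|P_o\|^2-a\sqrt k\,\|P_o\|+o(1).
\]
The squared Frobenius norm of a matrix is at least the sum of the squared moduli of its eigenvalues, so $\|\bar P\|^2\ge k$. Therefore
\begin{equation}\label{eq:pen}
\liminf\,\ip{\Delta}{\dot W}\ge(1-a)k .
\end{equation}

\paragraph{Effect on the episode cost}
Using $\Psi_hH_t=O_t-\Psi_xX_t$, we have $\dot S_0=0$ and
\begin{equation}\label{eq:var}
\dot S_{t+1}=P\dot S_t+\begin{bmatrix}0\\\Psi_h^+\end{bmatrix}P_o\,(O_t-\Psi_xX_t).
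\end{equation}
By \eqref{eq:small}, the forcing term tends to zero in $\ell^2$ over $0\le t\le T$. Then \eqref{eq:split} and Young's inequality give $\sum_{t\le T}\|(I-\Pi)\dot S_t\|^2\to0$. The outer component can be computed exactly. Multiplying \eqref{eq:var} by $\Psi$ and using $P_o^i\Psi_x=O_i$ gives
\[
\Psi\dot S_t=\sum_{j<t}P_o^{t-j}(O_j-\Psi_xX_j)=t\,O_t-\sum_{i=1}^tO_iX_{t-i}.
\]
Since $\Pi=\Pi\Psi^\top\Psi$, it follows that
\[
\tfrac12\dot\cE=\sum_{t\le T}\ip{QS_t}{(I-\Pi)\dot S_t}+\sum_{t\le T}t\,\ip{QS_t}{\Pi S_t}-\sum_{t\le T}\sum_{i=1}^t\ip{QS_t}{\Pi\Psi^\top O_iX_{t-i}} .
\]
The first sum tends to zero by Cauchy--Schwarz. By \eqref{eq:w} and \eqref{eq:small}, the third is bounded in absolute value by
\[
K\sum_{i=1}^T\|O_i\|\,w_i\le K\Big(\sum_{i\le T}\|O_i\|^2\Big)^{1/2}(\cE\cD)^{1/2}\to0 .
\]
In the second sum, write $QS_t=Q\Pi S_t+Q(I-\Pi)S_t$. The first part contributes a nonnegative amount. By \eqref{eq:split}, the other contributes at least $-K\sum_{t\le T}t\,r^t\|O_t\|$, which tends to zero. Hence $\liminf\dot\cE\ge0$.

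Together with \eqref{eq:pen}, this gives $\liminf\dot\cL\ge2\gamma(1-a)k>0$. But $\dot\cL=0$ at every critical point. Therefore $k=0$, and Theorem~\ref{thm:stab} follows. \qed

\section{Convergence and representation}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $\delta$ from Theorem~\ref{thm:escape} with accuracy $\varepsilon/2$. Given $\kappa$ and $\gamma$, apply Theorem~\ref{thm:stab} with $a=g+\frac12$ and $\bar\cE=J^\star+\varepsilon/2$. On the event \eqref{eq:event}, every second-order critical point has $J_T\le J^\star+\varepsilon/2$, bounded $Z$, and $\|P^t\|_\op\le Kr^t$. Thus $J_\infty-J_T\le K'r^{2T}$, with $K'$ independent of $T$ and $N$. Enlarging $T_0$ proves (i).

For (ii), note that $\cL$ is a polynomial with bounded sublevel sets. We use two standard results. First, bounded trajectories of the gradient flow of a real-analytic function converge to a critical point. So do bounded fixed-step gradient descent sequences whose steps lower the function by at least a fixed multiple of the squared gradient norm~\cite{ama}. Second, consider a $C^1$ map from an open set into itself whose Jacobian is everywhere invertible. The points whose orbits converge to a fixed point with a Jacobian eigenvalue of modulus greater than one form a null set~\cite{lee}.

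Any bounded set of initial weights lies in an open sublevel set of $\cL$. The time-one map of the flow sends this set into itself and has invertible Jacobian. For a small enough step size the gradient descent map has the same properties, and it satisfies the descent condition. In both cases, a negative Hessian eigenvalue at a critical point gives a Jacobian eigenvalue greater than one. Almost every trajectory therefore converges to a second-order critical point. \qed

\subsection{Proof of Corollary~\ref{cor:model}}

The bound on $P^t$ and \eqref{eq:costate} give $\|H_t\|,\|\Lambda_t\|\le Kr^t$. In the formula \eqref{eq:crit} for $\Delta$, term $t$ has rank at most $n$ and norm at most $Kr^{2t}$. Keeping the first $j$ terms proves (i).

For (ii), stars mark the response of the optimal controller, whose size is $n_\star$. By Lemma~\ref{lem:ref}(b) and the parallelogram law,
\[
J^\star\le\tfrac12(J_\infty+J^\star)-\tfrac14\sum_{t\ge0}\|X_t-X_t^\star\|^2 .
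\]
Hence $\sum_t\|X_t-X_t^\star\|^2\le2\varepsilon$. Since $B$ has full column rank, both $U-U^\star$ and $Y-Y^\star$ have $\ell^2$ norm $O(\sqrt\varepsilon)$. Here and below, the implied constants depend only on the environment and the optimal controller.

Let $\mu_j=Z^\top W^jM$. We have $U_{j+1}=\mu_jC+\sum_{i<j}\mu_iY_{j-i}$, and $C$ has a right inverse. Induction gives $\|\mu_j-\mu_j^\star\|=O(\sqrt\varepsilon)$ for $j<n_\star$. Next,
\[
Z^\top W^jH_t=U_{t+j}-\sum_{i<j}\mu_iY_{t+j-1-i},
\]
and the same identity holds with stars. Let $\mathcal O$ and $\mathcal O_\star$ stack the matrices $Z^\top W^j$ and $Z_\star^\top W_\star^j$ for $j<n_\star$. Comparing the two identities gives
\[
\sum_{t\ge0}\|\mathcal OH_t-\mathcal O_\star H_t^\star\|^2=O(\varepsilon).
\]
By observability, $\mathcal O_\star$ has a left inverse $\mathcal O_\star^+$. The decoder $D=\mathcal O_\star^+\mathcal O$ has the stated error. Its norm is bounded independently of $T$ and $N$ by Theorem~\ref{thm:stab}. \qed

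\end{document}
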